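\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,a4wide,mdframed,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{The distribution of the number of equilibria in a log-concave class of random multi-player social dilemmas with mutation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine the distribution of the number of equilibria of the replicator-mutator equation for a class of random social dilemmas with any number $d$ of players. Duong and Han found this distribution for two players, equal mutation probabilities and uniform payoffs. As in their model, mutual defection pays zero. We assume that the payoffs of both strategies have nonnegative log-concave increments, ordered by likelihood ratio. This covers the pairwise dilemmas and public goods games with linear, synergistic, discounted, sigmoid or threshold benefits. For any two positive mutation probabilities with sum less than one, we prove that such a game has at most three equilibria, although its equation has degree up to $d+1$. We deduce exact formulas for their number when the sucker's payoff and the temptation have an arbitrary joint density. For threshold games in large groups we obtain closed-form limits, which can jump as the mutation probability varies. Finally, we show that the bound fails without either shape assumption, and we identify the large-group limit law when the intermediate payoffs are uniformly random subject only to monotonicity.
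\end{abstract}

\section{Introduction}

\subsection{The replicator-mutator equation}

The replicator-mutator equation models a large population in which strategies reproduce according to their payoffs and are copied with errors. Its uses range from genetics \cite{Hadeler} to language \cite{NKN} and cooperation \cite{IFN}. Write $x_i$ for the frequency of strategy $i$, $f_i$ for its fitness, and $q_{ji}$ for the probability that an offspring of type $j$ is of type $i$. The equation reads
\begin{equation}\label{eq:RM}
\dot x_i=\sum_j x_jf_jq_{ji}-x_i\sum_j x_jf_j .
\end{equation}
We consider two strategies, cooperation (strategy 1) and defection (strategy 2). The two mutation probabilities may differ. Throughout the paper we assume
\begin{equation}\label{eq:uv}
u:=q_{12}>0,\qquad v:=q_{21}>0,\qquad \delta:=1-u-v>0 .
\end{equation}

\subsection{The replicator-mutator equation for $d$-player two-strategy games}

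Let the game be played in groups of $d\ge2$ individuals, and put $n=d-1$. A cooperator with $k$ cooperating co-players receives $a_k$, and a defector receives $b_k$. Let $x$ be the frequency of cooperators and $w_{n,k}(x)=\binom nk x^k(1-x)^{n-k}$. Then $f_1=\sum_k a_kw_{n,k}$, $f_2=\sum_k b_kw_{n,k}$, and \eqref{eq:RM} becomes
\begin{equation}\label{eq:g}
\dot x=g(x):=x(1-u-x)f_1(x)+(1-x)(v-x)f_2(x).
\end{equation}
We write $N$ for the number of equilibria, that is, of distinct zeros of $g$ in $[0,1]$.

\paragraph{Multi-player social dilemma games.}
As in \cite{DH20,DH21}, we take $a_n=1$ and $b_0=0$, and we write $a_0=S$ and $b_n=T$. The condition $a_n=1$ only fixes the time scale. The condition $b_0=0$ is a modelling assumption, since \eqref{eq:g} changes when a constant is added to all payoffs.

A \emph{profile} is a sequence $0=\alpha_0\le\alpha_1\le\dots\le\alpha_n=1$. Given two profiles $\alpha$ and $\beta$, we set
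\begin{equation}\label{eq:payoffs}
a_k=S+(1-S)\alpha_k,\qquad b_k=T\beta_k,\qquad (S,T)\in\Omega:=(-\infty,1)\times(0,\infty).
\end{equation}
Then $g(0)=0$ and $g(1)=-u$, so $1\le N\le d+1$. The four classical dilemmas correspond to the following squares in the $(S,T)$-plane:
\begin{enumerate}[(i)]
\item Prisoner's Dilemma (PD): $(-1,0)\times(1,2)$;
\item Snow-Drift (SD): $(0,1)\times(1,2)$;
\item Stag Hunt (SH): $(-1,0)\times(0,1)$;
\item Harmony (H): $(0,1)\times(0,1)$.
\end{enumerate}
The names refer to the signs of $a_0-b_0$ and $a_n-b_n$. If $\alpha=\beta$, then $a_k-b_k$ moves monotonically from one of these numbers to the other. For random payoffs we put $p_k=\PP(N=k)$. We write $p_k^G$ when $(S,T)$ is uniform on the square of the game $G$.

A nonnegative sequence $(c_k)$ is \emph{log-concave} if its positive terms are consecutive and $c_k^2\ge c_{k-1}c_{k+1}$. It then satisfies
\begin{equation}\label{eq:lc}
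c_jc_{k+1}\le c_{j+1}c_k\qquad(j<k).
\end{equation}
Let $\Delta\alpha_k=\alpha_{k+1}-\alpha_k$ for $0\le k<n$. We call the pair $(\alpha,\beta)$ \emph{regular} if
\begin{enumerate}
\item[(R1)] $\Delta\alpha$ and $\Delta\beta$ are log-concave;
\item[(R2)] $\Delta\alpha_k\,\Delta\beta_j\le\Delta\alpha_j\,\Delta\beta_k$ whenever $j<k$.
\end{enumerate}
Condition (R2) says that, in the likelihood ratio order, a cooperator gains from additional cooperators no later than a defector does. The following games are regular.
\begin{itemize}
\item All pairwise games \eqref{eq:payoffs}, since $\alpha=\beta=(0,1)$ when $d=2$.
\item All games with $\alpha=\beta$ and log-concave increments.
\item Public goods games with log-concave marginal benefits. Here $j$ cooperators produce a benefit $V(j)$, with $V(0)=0$, and the payoffs are $V(k+1)-c$ and $V(k)$. Assume $V(1)<V(d)$, $V(d-1)>0$ and $c<V(d)$. Division by $V(d)-c$ gives \eqref{eq:payoffs} with $\Delta\alpha_k\propto\Delta V(k+1)$ and $\Delta\beta_k\propto\Delta V(k)$, and (R2) is \eqref{eq:lc} for $\Delta V$. Linear, logistic and threshold benefits are of this type, as are the synergistic and discounted benefits of \cite{HMND}. Letting $(S,T)$ vary freely with these profiles allows the two strategies to value the good differently.
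\end{itemize}

The pairwise case with equal mutation probabilities was settled by Duong and Han.

\begin{theorem}[\cite{DH20,DH21}]\label{thm:previous}
Let $d=2$ and $u=v=q\in(0,1/2)$. Then $p_2^{SD}=p_2^H=1$, and the probabilities $p_k^{SH}$ and $p_k^{PD}$ are explicit piecewise algebraic functions of $q$. For instance, when $4/9<q<1/2$,
\[
p_3^{SH}=1-\frac{q}{2(1-q)}-\frac{8\sqrt q\,(1-2q)^2}{3(1-q)^3},\qquad p_3^{PD}=\frac{(1-2q)^2}{2q(1-q)}.
\]
\end{theorem}

The formulas for $p_3$ are the main theorem of \cite{DH21}, where multi-player dilemmas are left for future work. Chen, Deng, Duong and Han \cite{CDDH} later obtained pairwise formulas when one of $S,T$ is Gaussian and the other is fixed. Both works rely on the discriminant of the quadratic $g(x)/x$.

For general $d$, the paper \cite{DH20} gives bounds from Descartes' rule of signs and the mean number of equilibria for independent Gaussian payoffs. Linear public goods games with mutation and institutional incentives are analysed in \cite{BDH}. Without mutation, Pe\~na, Lehmann and N\"oldeke \cite{PLN} count equilibria through the shape-preserving properties of Bernstein polynomials, and we adopt their point of view. Equilibrium statistics of random games without mutation are studied in \cite{DTH,SDH}. To our knowledge, the distribution of $N$ has not been found for dilemmas with mutation and arbitrary group size. The difficulty is that $g$ has degree up to $d+1$ and its sign is no longer that of $f_1-f_2$.

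\subsection{Main results}

Define
\begin{gather*}
\phi=\sum_{k=0}^n\alpha_kw_{n,k},\qquad \psi=\sum_{k=0}^n\beta_kw_{n,k},\qquad r(x)=\frac{(1-x)(x-v)}{x(1-u-x)},\qquad \kappa=\frac{n\beta_1v}{1-u},\\
A=\frac{\phi}{1-\phi},\qquad B=\frac{r\psi}{1-\phi},\qquad \sigma_T=A-TB .
\end{gather*}
Let $I_-=(0,1-u)$ and $I_+=(1-u,1)$, and put
\[
L(T)=\sup_{I_-}\sigma_T,\qquad R(T)=\inf_{I_+}\sigma_T .
\]
If $(S,T)$ has a density $\rho$ on $\Omega$, extended by zero outside $\Omega$, we set
\begin{equation}\label{eq:PI}
\mathcal P=\PP(S+\kappa T>0),\qquad
\mathcal I=\int_0^1\!\int_0^\infty\rho\big(-\sigma_T(x),T\big)\,\big[\operatorname{sgn}(1-u-x)\,\sigma_T'(x)\big]_+\,dT\,dx,
\end{equation}
where $[y]_+=\max(y,0)$. Our main result is the following.

\begin{theorem}\label{thm:main}
Let $d\ge2$, let $u,v$ satisfy \eqref{eq:uv}, and let $(\alpha,\beta)$ be regular.
\begin{enumerate}[(i)]
\item For every $(S,T)\in\Omega$ we have $N\le3$. Moreover $\kappa T\le L(T)<R(T)$, and
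\[
N=\begin{cases}
1&\text{if } L(T)<-S<R(T),\\
2&\text{if } -S<\kappa T,\\
3&\text{if } \kappa T<-S<L(T)\ \text{ or }\ -S>R(T).
\end{cases}
\]
In these cases all equilibria are simple zeros of $g$. Their stability alternates, and the largest is stable.
\item If $(S,T)$ has a density on $\Omega$, then
\[
p_1=1-\mathcal P-\mathcal I,\qquad p_2=\mathcal P,\qquad p_3=\mathcal I .
\]
\end{enumerate}
\end{theorem}

Thus $p_3$ is also the probability of bistability. Box 1 gives the result for uniform payoffs. There $p_3$ is a single integral of an explicit piecewise rational function. For $d=2$ and $u,v<1/2$ we evaluate it in closed form in Corollary \ref{cor:pair}, whose case $u=v$ is the main theorem of \cite{DH21}.

\begin{mdframed}[frametitle={Box 1: Distribution of $N$ for regular profiles and uniform $(S,T)$, for every $d\ge2$}]
$\bullet$ \textbf{SD and H games:} $p_2=1$.

\medskip\noindent
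$\bullet$ \textbf{SH and PD games:} $p_1=1-p_2-p_3$, where
\[
p_2^{SH}=\begin{cases}\frac\kappa2,&\kappa\le1,\\[2pt] 1-\frac1{2\kappa},&\kappa\ge1,\end{cases}
\qquad
p_2^{PD}=\begin{cases}\frac{3\kappa}2,&\kappa\le\frac12,\\[2pt] 1-\frac{(1-\kappa)^2}{2\kappa},&\frac12\le\kappa\le1,\\[2pt] 1,&\kappa\ge1,\end{cases}
\]
\[
p_3^G=\int_0^1\ell_G(x)\,\big|A'(x)-m_G(x)B'(x)\big|\,dx .
\]
Here $\ell_G(x)$ and $m_G(x)$ are the length and the midpoint of the interval
\[
J_G(x)=\big\{T\in\mathcal T_G:\ 0<A(x)-TB(x)<1,\ \ (1-u-x)\big(A'(x)-TB'(x)\big)>0\big\},
\]
with $\mathcal T_{SH}=(0,1)$ and $\mathcal T_{PD}=(1,2)$. The integrand is zero where $J_G(x)$ is empty.
\end{mdframed}

The mean of $N$ is $1+p_2+2p_3$, and its variance is $p_2+4p_3-(p_2+2p_3)^2$. For threshold games the distribution has a simple limit in large groups.

\begin{theorem}\label{thm:threshold}
Fix $u,v$ as in \eqref{eq:uv} and a density for $(S,T)$ on $(-\infty,0)\times(0,\infty)$. Let $\beta_k=\one_{\{k\ge M\}}$, where $2\le M=M_n\le n$. Let either $\alpha=\beta$ or $\alpha_k=\one_{\{k\ge M-1\}}$, the latter being the public goods profile. Then $p_2=0$, and the following hold as $n\to\infty$.
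\begin{enumerate}[(i)]
\item If $M/n\to\theta\in(0,1)\setminus\{1-u\}$, then $p_3\to\PP\big(Tr(\theta)<1\big)$.
\item If $M>(1-u)n$ and $\dfrac{(M-(1-u)n)^2}{nu(1-u)}-\log n\to\zeta\in\mathbb R$, then
\[
p_3\to\PP(S<-\gamma T),\qquad \gamma=\frac{\delta\sqrt u\;e^{1-\zeta/2}}{\sqrt{2\pi}\,(1-u)^{3/2}} .
\]
\end{enumerate}
\end{theorem}

In particular, if $v<\theta<1-u$, then
\[
p_3^{SH}\to\min\Big\{1,\frac1{r(\theta)}\Big\},\qquad p_3^{PD}\to\min\Big\{1,\Big[\frac1{r(\theta)}-1\Big]_+\Big\},
\]
and both probabilities tend to $1$ if $\theta\le v$ or $\theta>1-u$. Take $u=v=q$ and $\theta>1/2$. Both limits tend to $0$ as $q\uparrow1-\theta$, and both equal $1$ for $1-\theta<q<1/2$. Part (ii) describes the window in which this jump occurs.

Our last result concerns profiles that need not be regular. Let $E_1,E_2,\dots$ be independent standard exponential variables, independent of $(S,T)$, and put
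\[
\Gamma_k=E_1+\dots+E_k,\qquad Z(y)=e^{-y}\sum_{k\ge1}\Gamma_k\frac{y^{k-1}}{k!}.
\]

\begin{theorem}\label{thm:general}
Let $u,v$ satisfy \eqref{eq:uv}, and let $(S,T)$ have a density on $\Omega$.
\begin{enumerate}[(i)]
\item For arbitrary fixed profiles, $\PP(N\text{ is even})=\mathcal P$ and $\EE N=1+\mathcal P+2\mathcal I$.
\item Suppose that $u+2v<1$ and that $(S,T)$ is uniform on the PD square. For every $d\ge2$ there is a strictly increasing profile $\alpha=\beta$ with $\PP(N\ge d)>0$.
\item Let $\alpha$ and $\beta$ be uniform on the set of all profiles, independently of each other and of $(S,T)$. As $d\to\infty$, $N$ converges in distribution to $N_2+K$. Here $N_2$ is the number of equilibria of the pairwise game with the same $(S,T)$, and
\[
K=\#\{y>0:\ (1-u)S+vTZ(y)=0\}
\]
is almost surely finite.
\end{enumerate}
\end{theorem}

Section \ref{sec:regular} proves Theorem \ref{thm:main} and the formulas for uniform payoffs. Section \ref{sec:threshold} treats threshold games, and Section \ref{sec:general} treats general profiles. Section \ref{sec:summary} discusses what remains open.

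\section{Probability of having three equilibria in regular games}\label{sec:regular}

\subsection{A chain of inequalities for Bernstein polynomials}

For any profile, $\phi'=n\sum_k\Delta\alpha_kw_{n-1,k}$ is positive on $(0,1)$, so $0<\phi<1$ there. The same holds for $\psi$. The next lemma collects two known shape-preserving properties, see \cite{Goodman,Mu}. We include the short proof.

\begin{lemma}\label{lem:bern}
If $(\alpha,\beta)$ is regular, then on $(0,1)$ the functions $\phi'$ and $\psi'$ are log-concave and $\psi'/\phi'$ is nondecreasing.
\end{lemma}

\begin{proof}
Let $p=\sum_{k=0}^mc_kw_{m,k}$ with $(c_k)$ log-concave and nonzero. We show that $pp''\le p'^2$ on $(0,1)$. This is clear for $m\le1$. For $m\ge2$, fix $x\in(0,1)$ and put $\tilde c_k=(1-x)c_k+xc_{k+1}$. The positive terms of $\tilde c$ are consecutive, and by \eqref{eq:lc}
\begin{align*}
\tilde c_k^2-\tilde c_{k-1}\tilde c_{k+1}={}&(1-x)^2(c_k^2-c_{k-1}c_{k+1})+x^2(c_{k+1}^2-c_kc_{k+2})\\
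&+x(1-x)(c_kc_{k+1}-c_{k-1}c_{k+2})\ge0 .
\end{align*}
After $m-2$ such steps we reach a log-concave triple $e_0,e_1,e_2$. It satisfies
\begin{gather*}
p(x)=(1-x)^2e_0+2x(1-x)e_1+x^2e_2,\\
\frac{p'(x)}m=(1-x)(e_1-e_0)+x(e_2-e_1),\qquad \frac{p''(x)}{m(m-1)}=e_2-2e_1+e_0 .
\end{gather*}
Hence $\frac{p'^2}{m^2}-\frac{pp''}{m(m-1)}=e_1^2-e_0e_2\ge0$, which gives $pp''\le p'^2$.

For the last claim, write $w_k=w_{n-1,k}$ and let $x<y$. Then $\psi'(y)\phi'(x)-\psi'(x)\phi'(y)$ equals
\[
n^2\sum_{j<k}(\Delta\alpha_j\Delta\beta_k-\Delta\alpha_k\Delta\beta_j)\big(w_j(x)w_k(y)-w_k(x)w_j(y)\big).
\]
The first factor is nonnegative by (R2), and the second because $w_k/w_j$ is increasing.
\end{proof}

Regularity enters the rest of the proof only through the following inequalities.

\begin{lemma}\label{lem:chain}
If $(\alpha,\beta)$ is regular, then on $(0,1)$
\begin{equation}\label{eq:chain}
\frac2{1-x}-\frac{2\phi'}{1-\phi}\ \le\ \frac{\phi''}{\phi'}\ \le\ \frac{\psi''}{\psi'}\ \le\ \frac{2\psi'}{\psi}-\frac2x .
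\end{equation}
Consequently $C(x):=\dfrac{(1-x)\psi(x)}{x(1-\phi(x))}$ is nondecreasing.
\end{lemma}

\begin{proof}
The middle inequality is the monotonicity of $\psi'/\phi'$. For the third, fix $x$, and put $c=\psi''(x)/\psi'(x)$ and $z=cx$. Log-concavity gives $\psi'(y)\le\psi'(x)e^{c(y-x)}$. Integrating over $0<y<x$, we get
\[
\frac{x\psi'(x)}{\psi(x)}\ge\frac z{1-e^{-z}}=\frac z2+\frac z2\coth\frac z2\ge\frac z2+1,
\]
where the expressions are understood as limits at $z=0$. This is the third inequality. The same argument applied to $y\mapsto1-\phi(1-y)$ gives the first. Finally, the two outer terms of \eqref{eq:chain} show that
\[
\frac{C'}C=\frac{\psi'}\psi+\frac{\phi'}{1-\phi}-\frac1x-\frac1{1-x}\ge0 .\qedhere
\]
\end{proof}

When $\phi=\psi$, the last inequality reads $x(1-x)\phi'\ge\phi(1-\phi)$. This is the inequality that Moore and Shannon \cite{MS} proved for reliability polynomials.

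\subsection{Equilibria in multi-player social dilemmas}

We need three identities for $r$, which follow from partial fractions:
\begin{gather}
r(x)=1-\frac v{(1-u)x}+\frac{u\delta}{(1-u)(1-u-x)},\label{eq:r}\\
(xr)''=\frac{2u\delta}{(1-u-x)^3},\qquad \Big(\frac{1-x}r\Big)''=\frac{2v\delta}{(x-v)^3}.\label{eq:r2}
\end{gather}
Thus $r'>0$ on $I_-\cup I_+$. The function $r$ increases from $-\infty$ to $+\infty$ on $I_-$, and from $-\infty$ to $0$ on $I_+$.

Since $g(1-u)=-u\delta T\psi(1-u)<0$ and $g(1)<0$, all nonzero equilibria lie in $I_-\cup I_+$. On this set, with $h=r\psi$,
\begin{equation}\label{eq:F}
g=x(1-u-x)F,\qquad F:=S+(1-S)\phi-Th=(1-\phi)(S+\sigma_T).
\end{equation}
So the nonzero equilibria are the solutions of $\sigma_T(x)=-S$. Since $\psi'(0)=n\beta_1$, we also have
\begin{equation}\label{eq:zero}
\sigma_T(0+)=\kappa T,\qquad g'(0)=(1-u)(S+\kappa T).
\end{equation}
Put $W=h''-h'\phi''/\phi'$. At any point where $F'=0$,
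\begin{equation}\label{eq:W}
(1-S)\phi'=Th',\qquad\text{and hence}\qquad F''=-TW .
\end{equation}
These formulas hold for all profiles. In the next three propositions, $(\alpha,\beta)$ is regular. We show that each of $I_-$ and $I_+$ contains at most two equilibria, and that they cannot both contain one.

\begin{proposition}\label{prop:left}
For $(S,T)\in\Omega$, every critical point of $F$ in $I_-$ satisfies $F''<0$. In particular, there is at most one.
\end{proposition}

\begin{proof}
At such a point $h'>0$, by \eqref{eq:W}. We use the second inequality of \eqref{eq:chain}, then the third together with $r'>0$, and then \eqref{eq:r2}:
\[
W\ge h''-h'\frac{\psi''}{\psi'}=\psi\Big[r''+r'\Big(\frac{2\psi'}\psi-\frac{\psi''}{\psi'}\Big)\Big]\ge\psi\Big(r''+\frac{2r'}x\Big)=\frac\psi x\,(xr)''>0 .
\]
Hence $F''<0$. Two critical points would be strict local maxima with a local minimum between them, which is impossible.
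\end{proof}

\begin{proposition}\label{prop:right}
For $T>0$, the function $\sigma_T$ tends to $+\infty$ at both ends of $I_+$ and has exactly one critical point in $I_+$.
\end{proposition}

\begin{proof}
On $I_+$ both $A$ and $-B$ are positive. Moreover $A\to\infty$ as $x\uparrow1$, and $-B\to\infty$ as $x\downarrow1-u$. So $\sigma_T$ has a minimum, and it suffices to show that $\sigma_T''>0$ at every critical point $x$.

Take $S=-\sigma_T(x)$. At $x$ we then have $F=F'=0$ and $(1-\phi)\sigma_T''=F''=-TW$. We must therefore show that $W(x)<0$.

Since $TB'=A'>0$ and $B<0$ at $x$, we have $B'/B<0$ there, that is,
\begin{equation}\label{eq:crit}
\frac{\psi'}\psi+\frac{\phi'}{1-\phi}<-\frac{r'}r .
\end{equation}
Expanding $W$ gives
\[
W=\psi\Big[r''+r'\Big(\frac{2\psi'}\psi-\frac{\phi''}{\phi'}\Big)\Big]+r\psi'\Big(\frac{\psi''}{\psi'}-\frac{\phi''}{\phi'}\Big).
\]
The last term is nonpositive by \eqref{eq:chain}, because $r<0$. Using the first inequality of \eqref{eq:chain}, and then \eqref{eq:crit}, we obtain
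\begin{align*}
\frac W\psi&\le r''+2r'\Big(\frac{\psi'}\psi+\frac{\phi'}{1-\phi}-\frac1{1-x}\Big)\\
&<r''-\frac{2r'^2}r-\frac{2r'}{1-x}=-\frac{r^2}{1-x}\Big(\frac{1-x}r\Big)''.
\end{align*}
The right-hand side is negative by \eqref{eq:r2}, since $x>1-u>v$.
\end{proof}

\begin{proposition}\label{prop:sep}
For $T>0$ we have $\kappa T\le L(T)<R(T)$.
\end{proposition}

\begin{proof}
The first inequality follows from \eqref{eq:zero}. For the second, write
\begin{equation}\label{eq:sep}
\sigma_T=A+TC-\frac{\delta TC}{1-u-x}.
\end{equation}
The function $A+TC$ is increasing on all of $(0,1)$, by Lemma \ref{lem:chain}. Let $\lambda$ be its value at $1-u$. Since $C>0$, we have $\sigma_T<\lambda$ on $I_-$ and $\sigma_T>\lambda$ on $I_+$. The infimum $R(T)$ is attained by Proposition \ref{prop:right}, so $L(T)\le\lambda<R(T)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
By Rolle's theorem and Propositions \ref{prop:left} and \ref{prop:right}, each of $I_-$ and $I_+$ contains at most two equilibria. If one of them contains two, both are simple, because the only critical point lies strictly between them. An equilibrium in $I_-$ requires $-S\le L(T)$, and one in $I_+$ requires $-S\ge R(T)$. These conditions exclude each other by Proposition \ref{prop:sep}. Counting $x=0$, we get $N\le3$.

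Note that $F(0+)=S+\kappa T$ and that $F\to-\infty$ as $x\uparrow1-u$. There are four cases.
\begin{enumerate}[(1)]
\item If $-S<\kappa T$, then $F$ has a first zero in $I_-$ and is positive before it. This zero is not a local maximum, so $F'<0$ there by Proposition \ref{prop:left}. A second zero would force a local minimum. Hence $N=2$.
\item If $\kappa T<-S<L(T)$, then $F$ is negative near both ends of $I_-$ and positive somewhere in between. Hence $N=3$.
\item If $L(T)<-S<R(T)$, there is no nonzero equilibrium. Hence $N=1$.
\item If $-S>R(T)$, Proposition \ref{prop:right} gives two equilibria in $I_+$. Hence $N=3$.
\end{enumerate}
In each case $x=0$ is a simple zero by \eqref{eq:zero}. Stability alternates along simple zeros, and the largest is stable because $g(1)<0$.
\end{proof}

\subsection{From the number of equilibria to its distribution}

Let $N_{\rm un}$ be the number of equilibria $x\in(0,1)$ with $g'(x)>0$. The next statement is an elementary case of the Kac--Rice formula \cite{AW}.

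\begin{proposition}\label{prop:count}
Let $\alpha,\beta$ be arbitrary profiles, and let $(S,T)$ have a density on $\Omega$. Then $\EE N_{\rm un}=\mathcal I$, and almost surely
\begin{equation}\label{eq:parity}
N=1+\one_{\{S+\kappa T>0\}}+2N_{\rm un}.
\end{equation}
\end{proposition}

\begin{proof}
Fix $T>0$. The rational function $\sigma_T$ has a pole at $1-u$, so it is nonconstant and has finitely many critical points. By \eqref{eq:F}, at a nonzero equilibrium
\[
g'=x(1-u-x)(1-\phi)\sigma_T'.
\]
The set of $x\in I_-\cup I_+$ with $(1-u-x)\sigma_T'(x)>0$ is a finite union of open intervals, and $\sigma_T$ is strictly monotone on each. Such an interval contains one equilibrium if $-S$ lies in its image under $\sigma_T$, and none otherwise. Substituting $S=-\sigma_T(x)$ on each interval gives
\[
\int N_{\rm un}\,\rho(S,T)\,dS=\int_0^1\rho\big(-\sigma_T(x),T\big)\big[\operatorname{sgn}(1-u-x)\,\sigma_T'(x)\big]_+\,dx .
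\]
Integration over $T$ yields $\EE N_{\rm un}=\mathcal I$.

For each $T$ and all but finitely many $S$, every equilibrium is simple. Stability then alternates, and the largest equilibrium is stable. So the number of stable equilibria in $(0,1)$ is $N_{\rm un}+1$ if $g'(0)>0$, and $N_{\rm un}$ if $g'(0)<0$. With \eqref{eq:zero}, this proves \eqref{eq:parity}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(ii)]
Since $N\le3$, identity \eqref{eq:parity} gives $\one_{\{N=2\}}=\one_{\{S+\kappa T>0\}}$ and $\one_{\{N=3\}}=N_{\rm un}$ almost surely. Taking expectations finishes the proof.
\end{proof}

\subsection{The Stag Hunt and the Prisoner's Dilemma with uniform payoffs}

We now derive Box 1. In SD and H games $S>0$, so $p_2=1$. In SH and PD games $-S$ is uniform on $(0,1)$, so
\[
p_2^G=\int_{\mathcal T_G}\min(\kappa T,1)\,dT,
\]
which gives the stated values. The inner integral in \eqref{eq:PI} is $\int_{J_G(x)}|A'-TB'|\,dT$. The set $J_G(x)$ is an interval, being defined by linear inequalities in $T$, and $A'-TB'$ has constant sign on it. This gives the formula for $p_3^G$. The endpoints of $J_G(x)$ are among those of $\mathcal T_G$ and the rational functions $A/B$, $(A-1)/B$ and $A'/B'$. The integrand is therefore piecewise rational.

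For two players we obtain a closed form. We write $a\wedge b=\min(a,b)$.

\begin{corollary}\label{cor:pair}
Let $d=2$ and $0<u,v<1/2$. Put
\begin{gather*}
\tau=\frac{1-u}v\wedge\frac{(1-u)^2}\delta,\qquad \tau_\pm=\bigg(\frac{\sqrt\delta\pm\sqrt{u(1-2v)}}{1-v}\bigg)^2,\\
\Lambda(y)=\frac1u\Big(\frac43\sqrt\delta\,y^{3/2}-(1-2u)y-\frac{1-v}2\,y^2\Big),\\
\Pi(y)=y-\frac{vy^2}{2(1-u)}-\Lambda(y\wedge\tau_+)+\Lambda(y\wedge\tau_-).
\end{gather*}
Then $p_3^{SH}=\Pi(1\wedge\tau)$ and $p_3^{PD}=\Pi(2\wedge\tau)-\Pi(1\wedge\tau)$.
\end{corollary}

\begin{proof}
Here $\phi=\psi=x$ and $\kappa=v/(1-u)$. The substitution $z=(1-u-x)/(1-x)$ maps $I_-$ onto $(0,1-u)$ and $I_+$ onto $(-\infty,0)$. It gives
\[
u\sigma_T=1-u+(1-v)T-z-\delta T/z .
\]
Put $\lambda_\pm(T)=\big(1-u+(1-v)T\pm2\sqrt{\delta T}\big)/u$; for $u=v$ these two curves appear in \cite{CDDH}. Then $R=\lambda_+>1$. Also $L(T)=\lambda_-(T)$ if $T<(1-u)^2/\delta$, and $L(T)=\kappa T$ otherwise.

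By Theorem \ref{thm:main}(i), $\PP(N=3\mid T)=(L(T)\wedge1)-(\kappa T\wedge1)$. This vanishes for $T\ge\tau$, and it equals $1-\kappa T-[1-\lambda_-(T)]_+$ for $T<\tau$. Solving a quadratic in $\sqrt T$ shows that $\lambda_-(T)<1$ exactly when $\tau_-<T<\tau_+$. Since $\Lambda'=1-\lambda_-$, integration over $\mathcal T_G$ gives the result.
\end{proof}

\section{Threshold games in large groups}\label{sec:threshold}

\begin{proof}[Proof of Theorem \ref{thm:threshold}]
Both pairs of profiles are regular. Since $\beta_1=0$, we have $\kappa=0$ and $p_2=0$. In case (ii) put $\theta=1-u$, so that $M/n\to\theta$ in both cases. By the law of large numbers, $\phi(x)$ and $\psi(x)$ tend to $0$ for $x<\theta$ and to $1$ for $x>\theta$. By Stirling's formula,
\[
0\le\phi-\psi\le\eta_n:=\max_{[0,1]}w_{n,M-1}=O(n^{-1/2}).
\]
Fix $S<0$ and $T>0$. By dominated convergence, it suffices to find the limit of $N$ for almost every such pair. We first prove the following claim:
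\begin{equation}\label{eq:noleft}
\text{if $x_0\in I_-$, $x_0<\theta$ and $Tr(x_0)>1$, then $I_-$ contains no equilibrium for large $n$.}
\end{equation}
On $(0,x_0]$, \eqref{eq:sep} gives $\sigma_T\le A(x_0)+TC(x_0)\to0$, so $S+\sigma_T<0$ there for large $n$. On $[x_0,1-u)$, with $c=Tr(x_0)-1>0$, we have
\[
F\le S(1-\psi)-c\psi+(1-S)\eta_n\le-\min(|S|,c)+(1-S)\eta_n,
\]
which is negative for large $n$. This proves \eqref{eq:noleft}.

\smallskip
(i) Apart from the null event $Tr(\theta)=1$, there are three cases.
\begin{enumerate}[(1)]
\item Let $\theta<1-u$ and $Tr(\theta)<1$. Choose $x\in(\theta,1-u)$ with $Tr(x)<1$. Then $F(x)\to1-Tr(x)>0$. So $0<-S<L(T)$ and $N=3$ for large $n$.
\item Let $\theta<1-u$ and $Tr(\theta)>1$. Then \eqref{eq:noleft} applies, and $R(T)\ge A(1-u)\to\infty$. So $N=1$ for large $n$.
\item Let $\theta>1-u$, in which case $Tr(\theta)<0$. For $x\in(1-u,\theta)$ we have $R(T)\le\sigma_T(x)\to0$. So $N=3$ for large $n$.
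\end{enumerate}

(ii) Claim \eqref{eq:noleft} applies because $r\to+\infty$ as $x\uparrow\theta=1-u$. It therefore suffices to prove that $R(T)\to\gamma T$.

We have $\psi'=nw_{n-1,M-1}$. The local de Moivre--Laplace theorem, which is valid for deviations $o(n^{2/3})$ from the mean, gives
\[
\psi'(\theta)\to\mu:=\frac{e^{-\zeta/2}}{\sqrt{2\pi u(1-u)}}.
\]
The number $c_n:=(\log\psi')'(\theta)=(M-u-n\theta)/(u\theta)$ is positive and of order $\sqrt{n\log n}$. Near $\theta$ we have $(\log\psi')''=O(n)=o(c_n^2)$. Hence $\psi'(\theta+y/c_n)\to\mu e^y$ locally uniformly in $y\in\mathbb R$. Log-concavity gives the bound $\psi'(\theta+y/c_n)\le\psi'(\theta)e^y$ whenever $\theta+y/c_n\in(0,1)$. Integrating and using dominated convergence, we get $c_n\psi(\theta+y/c_n)\to\mu e^y$ locally uniformly.

At the same points $\phi\le\psi+\eta_n\to0$. By \eqref{eq:r}, $r(\theta+y/c_n)/c_n\to-u\delta/((1-u)y)$ for $y>0$. Consequently
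\[
\sigma_T(\theta+y/c_n)\to\frac{Tu\delta\mu}{1-u}\,\frac{e^y}y=\gamma T\,\frac{e^{y-1}}y
\]
locally uniformly in $y>0$. The limit has a strict minimum $\gamma T$ at $y=1$. So for large $n$ the function $\sigma_T$ has a local minimum in $I_+$ with value $\gamma T+o(1)$. By Proposition \ref{prop:right}, this value is $R(T)$.
\end{proof}

\section{Games with general profiles}\label{sec:general}

Part (i) of Theorem \ref{thm:general} follows at once from Proposition \ref{prop:count}. We now prove the other two parts.

\subsection{Prisoner's Dilemmas with many equilibria}

\begin{proof}[Proof of Theorem \ref{thm:general}(ii)]
Since $u+2v<1$, we can fix $T\in(1,2)$ with $(T-1)(1-u)>Tv$. For $0<s\le T-1$, use \eqref{eq:r} to write
\[
\chi_s(x):=\frac s{1+s-Tr(x)}=sx\Big(\frac{Tv}{1-u}-(T-1-s)x-\frac{Tu\delta x}{(1-u)(1-u-x)}\Big)^{-1}.
\]
This function is analytic in a disc around $0$ that does not depend on $s$, and $\chi_s(0)=0$. Expanding in a geometric series shows that all its other Taylor coefficients are positive.

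Let $P_s$ be its Taylor polynomial of degree $n$. Then $P_s(1)\to0$ as $s\to0$, while
\[
P_{T-1}(1)\ge\chi_{T-1}'(0)=\frac{(T-1)(1-u)}{Tv}>1 .
\]
Fix $s_0\in(0,T-1)$ with $P_{s_0}(1)<1$. Let $P_{s,\varepsilon}$ be the polynomial of degree at most $n$ that interpolates $\chi_s$ at $0,\varepsilon,\dots,n\varepsilon$. As $\varepsilon\to0$, its coefficients converge to those of $P_s$, uniformly in $s\in[s_0,T-1]$. So for small $\varepsilon$ the coefficients of $x,\dots,x^n$ are positive for all these $s$. By continuity, $P_{s,\varepsilon}(1)=1$ for some $s\in(s_0,T-1)$.

Fix such $\varepsilon$ and $s$. Since $x^j=\sum_k\binom kj\binom nj^{-1}w_{n,k}(x)$, we have $P_{s,\varepsilon}=\sum_k\alpha_kw_{n,k}$ for a strictly increasing profile $\alpha$. Take $\beta=\alpha$ and $S=-s$. By \eqref{eq:F} and the remainder formula for interpolation, for $0<x<(n+1)\varepsilon$,
\[
F=(1+s-Tr)(P_{s,\varepsilon}-\chi_s)=-(1+s-Tr)\,\frac{\chi_s^{(n+1)}(\xi_x)}{(n+1)!}\prod_{j=0}^n(x-j\varepsilon),
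\]
with $0\le\xi_x\le(n+1)\varepsilon$. For small $\varepsilon$, both $1+s-Tr$ and $\chi_s^{(n+1)}$ are positive on this interval. So $F$ changes sign at each of $\varepsilon,\dots,n\varepsilon$. These sign changes persist in a neighbourhood of $(S,T)$, which is an interior point of the PD square. Counting $x=0$, we get $N\ge n+1=d$ in this neighbourhood.
\end{proof}

\begin{remark}
These games satisfy (R2), so for $d\ge4$ condition (R1) cannot be dropped from Theorem \ref{thm:main}. Condition (R2) cannot be dropped either. Take $d=3$, $\alpha=(0,0,1)$, $\beta=(0,1,1)$ and $(S,T)=(0.1,0.9)$. Then (R1) holds, and $f_1-f_2$ is positive near $0$ and $1$ and negative at $1/2$. For small $u,v$, the function $g$ has signs $+,-,+$ at three interior points, and $g(1)<0$. Hence $N=4$.
\end{remark}

\subsection{Uniformly random profiles}

\begin{proof}[Proof of Theorem \ref{thm:general}(iii)]
By the standard representation of uniform order statistics, we may take $\beta_k=\Gamma_k/\Gamma_n$ for every $n$, with $\Gamma_0=0$. We build $\alpha$ in the same way from an independent copy of $(\Gamma_k)$. We show that, almost surely, $N=N_2+K$ for all large $n$. We need three almost sure estimates for $\psi$, which hold equally for $\phi$.

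\smallskip
(a) By the strong law of large numbers, $\Gamma_n/n\to1$. Moreover, for each $\varepsilon>0$ there is a finite random $c$ with $|\Gamma_k-k|\le\varepsilon k+c$ for all $k$. Averaging with binomial and with Poisson weights gives, for $0<x\le1$ and $y>0$,
\[
\Big|\frac{\Gamma_n}n\,\frac{\psi(x)}x-1\Big|\le\varepsilon+\frac c{nx},\qquad |Z(y)-1|\le\varepsilon+\frac cy .
\]
In particular $\psi(x)\to x$ uniformly on $[0,1]$, and $Z(y)\to1$ as $y\to\infty$.

\smallskip
(b) We claim that $\psi'\to1$ uniformly on each compact interval $J\subset(0,1)$. Put
\[
D_n=\frac{\Gamma_n}n\,\psi'-1=\sum_{k=0}^{n-1}(E_{k+1}-1)w_{n-1,k}.
\]
On $J$ we have $\sum_kw_{n-1,k}^2\le\max_kw_{n-1,k}=O(n^{-1/2})$. The Marcinkiewicz--Zygmund and Minkowski inequalities give
\[
\EE D_n(x)^{20}=O\Big(\big(\textstyle\sum_kw_{n-1,k}(x)^2\big)^{10}\Big)=O(n^{-5}).
\]
By Markov's inequality and the Borel--Cantelli lemma, the maximum of $|D_n|$ over a grid of mesh $n^{-3}$ in $J$ tends to $0$. Since $|D_n'|\le n\Gamma_n=O(n^2)$, the claim follows.

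\smallskip
(c) Locally uniformly in $y\in\mathbb C$,
\[
\frac{\psi(y/n)}{y/n}=\frac n{\Gamma_n}\sum_{k=1}^n\Gamma_k\binom nk\frac{y^{k-1}}{n^k}\Big(1-\frac yn\Big)^{n-k}\to Z(y),
\]
because the $k$th term of the sum is bounded by $\Gamma_k|y|^{k-1}e^{|y|}/k!$. Hence $Z$ is entire and the derivatives converge too.

\smallskip
Now consider the polynomial
\[
G_n(x)=\frac{g(x)}x=(1-u-x)\big(S+(1-S)\phi(x)\big)+T(1-x)(v-x)\frac{\psi(x)}x .
\]
The polynomial $G_1$ is that of the pairwise game. Put $\Theta(y)=(1-u)S+vTZ(y)$. Almost surely, $G_1$ is nonzero at $0$ and $1$, and its $N_2-1$ zeros in $(0,1)$ are simple. The entire function $Z$ has at most countably many critical values, while $S/T$ has no atoms and is independent of $Z$. So almost surely $\Theta(0)\ne0$ and the zeros of $\Theta$ are simple. By (a), $\Theta(y)\to G_1(0)\ne0$ as $y\to\infty$, and therefore $K<\infty$.

Choose $x_0\in(0,1/2)$ so that $G_1$ has no zero in $[0,x_0]\cup[1-x_0,1]$. By (a),
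\[
\lim_{Y\to\infty}\limsup_{n\to\infty}\sup_{[Y/n,1]}|G_n-G_1|=0 .
\]
So we can fix $Y$ such that $\Theta$ has no zero in $[Y,\infty)$ and, for large $n$, $G_n$ has no zero in $[Y/n,x_0]\cup[1-x_0,1]$. By (a) and (b), $G_n\to G_1$ in $C^1[x_0,1-x_0]$, so $G_n$ eventually has exactly $N_2-1$ zeros there. By (c), $G_n(\cdot/n)\to\Theta$ in $C^1[0,Y]$, so $G_n$ eventually has exactly $K$ zeros in $(0,Y/n]$. Adding the equilibrium $x=0$ gives $N=N_2+K$.
\end{proof}

\begin{remark}
In SD and H games $K=0$, so $p_2\to1$. In SH and PD games the limit law differs from the pairwise law. Indeed, $N_2+K$ is even exactly when $\Theta(0)=(1-u)S+vTE_1>0$. With $t=vT/(1-u)$, this event has conditional probability $t(1-e^{-1/t})$ given $T$. That is strictly less than $\min(t,1)$, the conditional probability that $N_2$ is even.
\end{remark}

\section{Summary and outlook}\label{sec:summary}

In pairwise dilemmas, the number of equilibria is at most three because the equation is cubic. We have shown that the same bound holds in every group size for regular profiles, when mutual defection pays zero and the mutation probabilities satisfy \eqref{eq:uv}. The probability of three equilibria then equals the expected number of unstable internal equilibria, which leads to the exact formulas of Theorem \ref{thm:main} and Box 1. The probabilities themselves can be far from the pairwise ones, as the threshold games show.

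For general profiles and fixed $d$, we have determined the mean and the parity of $N$, but not its full distribution. It would be interesting to find it for the multi-player stag hunt and snow-drift games of \cite{PSSS,SPS}, whose profiles are not regular in general. Another open case is that of a nonzero payoff for mutual defection, where $x=0$ is no longer an equilibrium.

\end{document}
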